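\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{{\tt T}}
\newcommand{\St}{{\tt S}}
\newcommand{\U}{{\tt U}}
\newcommand{\V}{{\tt V}}
\newcommand{\W}{{\tt W}}
\newcommand{\X}{{\tt X}}
\newcommand{\Y}{{\tt Y}}
\newcommand{\Z}{{\tt Z}}
\newcommand{\TL}{{\sf T}{\bf L}}
\newcommand{\rw}{\hookrightarrow}
\newcommand{\cat}{\smallfrown}

\begin{document}

\title{Rewrite Normalization for Strictly Positive Logics\\ by Parallel Duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Santiago-Fern\'andez, Fern\'andez-Duque and Joosten presented the extensions of
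$\bf K^+$ by any of the axioms $(\sf 4)$, $(\sf m)$ and $(\sf J)$ as tree
rewriting calculi. Their Rewrite Normalization theorem sorts a rewriting
sequence into five blocks of bounded length. We give a short proof, based on
duplicating disjoint subtrees in one parallel step. It also improves their
bounds in the presence of $(\sf J)$: a sequence of length $\ell$ is sorted using
$O(4^\ell)$ steps, apart from a final reordering of children that is linear in
the size of the resulting tree.

For logics without $(\sf 4)$ we prove the theorem as stated. For logics with
$(\sf 4)$ we show that the stated theorem is false, and we prove it, with all its
bounds, after either of two corrections: exchanging two adjacent blocks, or using
the transitivity rule from the same authors' earlier calculus.
\end{abstract}

\section{Introduction}

Strictly positive modal logics compare formulas built from variables and $\top$
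by conjunction and diamonds. The best known is the Reflection Calculus $\bf RC$,
which Dashkov \cite{Das} identified as the strictly positive fragment of
$\bf GLP$, and which suffices for several proof-theoretic applications of that
logic \cite{Bek12}. A strictly positive formula is essentially a finite labelled
tree, a fact that underlies both decision procedures and completeness proofs
\cite{Bek14,Kik}.

Derivations can be viewed in the same way. Beklemishev \cite{BekNote} gave deep
inference calculi in which a proof rewrites the antecedent into the consequent.
Santiago-Fern\'andez, Joosten and Fern\'andez-Duque \cite{SJF24} introduced a
calculus for $\bf RC$ that acts directly on trees, together with a normalization
theorem. In \cite{SFJ25} they extended it to eight logics and added bounds. Their
Rewrite Normalization theorem \cite[Theorem~5.22]{SFJ25} says that the rules can
be applied by kinds, in the order replicative, modal, decreasing, atomic,
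structural. Recent cut-free sequent calculi \cite{PJ} offer another kind of
normal form for the unimodal reflection calculi. We know of no other proof of the
theorem of \cite{SFJ25}.

The difficulty in that proof is to move duplications in front of the
$\sf J$-rule. One $\sf J$-step followed by one duplication may turn into two
duplications followed by two $\sf J$-steps, so it is not evident that repeated
permutation stops. In \cite{SFJ25} this is handled by placing flags on nodes,
rearranging duplications by depth, and an induction on the occurrences of the
flags. Our observation is that the two new duplications copy \emph{disjoint}
subtrees. Copying any number of disjoint subtrees at once leaves at most two
copies of each node. Such a parallel duplication therefore crosses any
non-replicative step, at worst doubles that step, and is still a single parallel
duplication afterwards. No termination argument is then needed. We also forget
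the order of children until the end, which removes all calculations with
positions. The resulting bounds are singly exponential even when $(\sf J)$ is
present, and except for the structural block they do not depend on the trees.

The statement of the theorem needs a correction. The transitivity rule of
\cite{SFJ25}, unlike that of \cite{SJF24}, can only remove a node with an empty
label. So it cannot always be applied before the atomic rules, and the theorem as
printed fails for each of the four logics containing $(\sf 4)$
(Proposition~\ref{prop:counter}). We prove it verbatim for the other four. For
the logics with $(\sf 4)$ we prove two corrected versions, each with all the
stated bounds. One keeps the rules of \cite{SFJ25} and puts the atomic block
before the decreasing block. The other keeps the order of the blocks and uses the
transitivity rule of \cite{SJF24}.

The tools we use have a long history. Parallel steps go back to Tait and
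Martin-L\"of. Takahashi \cite{Tak} used them for postponement theorems (see also
\cite{AFG}), and the simultaneous rewriting of disjoint subterms is standard in
term rewriting \cite{Huet}. Sorting derivations into phases is known as
decomposition in deep inference \cite{Bru,GG}. The elementary permutations of two
steps that occur below are essentially those in \cite[Section~5]{SFJ25}; our
contribution is the way they are iterated and counted. Everything we use is
proved here.

We write $\varnothing$ for the empty list, $\cat$ for concatenation, and $|L|$
for the length of a list $L$.

\section{Strictly positive logics}

The formulas of $\mathscr{L}^+$ are given by
$\varphi ::= \top \mid p \mid \langle\alpha\rangle\varphi \mid \varphi\wedge\varphi$,
where $p$ is a propositional variable and $\alpha\in\mathbb{N}$. The logic
$\bf K^+$ has the axioms $\varphi\vdash\varphi$, $\varphi\vdash\top$,
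$\varphi\wedge\psi\vdash\varphi$ and $\varphi\wedge\psi\vdash\psi$. Its rules
infer $\varphi\vdash\chi$ from $\varphi\vdash\psi$ and $\psi\vdash\chi$; infer
$\varphi\vdash\psi\wedge\chi$ from $\varphi\vdash\psi$ and $\varphi\vdash\chi$;
and infer $\langle\alpha\rangle\varphi\vdash\langle\alpha\rangle\psi$ from
$\varphi\vdash\psi$. Throughout, $\bf L$ is the extension of $\bf K^+$ by some
subset of the following axioms; taking all three gives $\bf RC$.
\begin{description}
\item[$(\sf 4)$] $\langle\alpha\rangle\langle\alpha\rangle\varphi\vdash\langle\alpha\rangle\varphi$;
\item[$(\sf m)$] $\langle\alpha\rangle\varphi\vdash\langle\beta\rangle\varphi$, for $\alpha>\beta$;
\item[$(\sf J)$] $\langle\alpha\rangle\varphi\wedge\langle\beta\rangle\psi\vdash
\langle\alpha\rangle(\varphi\wedge\langle\beta\rangle\psi)$, for $\alpha>\beta$.
\end{description}

\section{Modal trees}

The definitions in this section and the next are those of \cite{SJF24,SFJ25}.

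\begin{definition}
A {\em modal tree} is a pair $\langle\Delta;\Gamma\rangle$, where $\Delta$ is a
finite list of variables and $\Gamma$ is a finite list of pairs $(\alpha,\X)$,
with $\alpha\in\mathbb{N}$ and $\X$ a modal tree.
\end{definition}

We picture a root with \emph{label} $\Delta$ and, for each entry $(\alpha,\X)$ of
$\Gamma$, an edge labelled $\alpha$ leading to a \emph{child}, the root of $\X$.
The number of nodes of $\T$ is ${\sf n}(\T)$. Its height ${\sf h}(\T)$ is the
greatest number of edges on a branch. Its width ${\sf w}(\T)$ is the greatest
number of children of a node, or $1$ if $\T$ is a single node. We put
\[
\langle\Delta;\Gamma\rangle+\langle\Delta';\Gamma'\rangle
:=\langle\Delta\cat\Delta';\Gamma\cat\Gamma'\rangle,
\qquad
\alpha\X:=\langle\varnothing;[(\alpha,\X)]\rangle .
\]

Formulas are translated into trees by
$\mathcal{T}(\top):=\langle\varnothing;\varnothing\rangle$,
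$\mathcal{T}(p):=\langle[p];\varnothing\rangle$,
$\mathcal{T}(\langle\alpha\rangle\varphi):=\alpha\mathcal{T}(\varphi)$ and
$\mathcal{T}(\varphi\wedge\psi):=\mathcal{T}(\varphi)+\mathcal{T}(\psi)$.
In the other direction, $\mathcal{F}(\langle\Delta;\Gamma\rangle)$ is the
conjunction of the entries of $\Delta$ and the formulas
$\langle\alpha\rangle\mathcal{F}(\X)$ for $(\alpha,\X)$ in $\Gamma$. By induction
on $\varphi$, the formulas $\mathcal{F}(\mathcal{T}(\varphi))$ and $\varphi$ are
equivalent in $\bf K^+$.

\section{Tree rewriting calculi}

\subsection{The rules}

A rewriting step is \emph{performed at} a node $x$. It changes the subtree
$\langle\Delta;\Gamma\rangle$ at $x$ according to a rule of Table~\ref{tab:rules}
and leaves the rest of the tree as it is.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|p{7.8cm}|}
\hline
Atomic & $\rho^+$ & Prepend to $\Delta$ a copy of one of its entries.\\
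 & $\rho^-$ & Remove an entry of $\Delta$.\\ \hline
Structural & $\sigma$ & Swap two entries of $\Gamma$.\\ \hline
Replicative & $\pi^+$ & Prepend to $\Gamma$ a copy of one of its entries.\\ \hline
Decreasing & $\pi^-$ & Remove an entry of $\Gamma$.\\
 & $\sf 4$ & Replace an entry $(\beta,\langle\tilde\Delta;\tilde\Gamma\rangle)$ of
 $\Gamma$ by an entry $(\beta,\X)$ of $\tilde\Gamma$.\\ \hline
Modal & $\sf m$ & Replace an entry $(\alpha,\X)$ of $\Gamma$ by $(\beta,\X)$, where
 $\alpha>\beta$.\\
 & $\sf J$ & Given entries $(\alpha,\Y)$ and $(\beta,\X)$ of $\Gamma$ with
 $\alpha>\beta$, replace the former by $(\alpha,\Y+\beta\X)$ and remove the
 latter.\\ \hline
\end{tabular}
\caption{The rewriting rules and their kinds.}
\label{tab:rules}
\end{table}

The $\sf 4$-rule in the table is the one in \cite{SJF24}, and we call it
\emph{wide}. The rule in \cite{SFJ25}, which we call \emph{narrow}, also requires
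$\tilde\Delta=\varnothing$ and $\tilde\Gamma=[(\beta,\X)]$. Unless we say
otherwise, our statements hold for either choice.

\begin{definition}
The calculus $\TL$ consists of $\rho^+,\rho^-,\sigma,\pi^+,\pi^-$ and those of the
rules $\sf 4$, $\sf m$, $\sf J$ whose axioms belong to $\bf L$.
\end{definition}

We write $\T\rw^\mu\St$ for one step by the rule $\mu$, $\T\rw^\Omega\St$ for a
sequence of steps by the rules in the list $\Omega$, and $\T\rw^*\St$ if some
sequence of steps of $\TL$ leads from $\T$ to $\St$.

\subsection{Adequacy and completeness}

The next result connects the calculi with the logics. It is not needed for
normalization, and we recall its proof from \cite{SFJ25} (compare
\cite[Theorem~4]{BekNote}).

\begin{proposition}\label{prop:complete}
$\varphi\vdash_{\bf L}\psi$ if and only if
$\mathcal{T}(\varphi)\rw^*\mathcal{T}(\psi)$.
\end{proposition}

\begin{proof}
Under $\mathcal{F}$, a step at the root repeats, drops or reorders conjuncts, or
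applies an axiom of $\bf L$ to them; a wide $\sf 4$-step first drops conjuncts
under a diamond. Conjunction and diamonds are monotone, so any step from $\T$ to
$\St$ gives $\mathcal{F}(\T)\vdash_{\bf L}\mathcal{F}(\St)$. This proves the
implication from right to left.

For the converse, use induction on derivations. By prepending copies and removing
the originals, we can turn $\Delta$ into any list of entries of $\Delta$, and
likewise for $\Gamma$. Hence $\X$ rewrites to
$\langle\varnothing;\varnothing\rangle$ and to $\X+\X$, and $\X+\Y$ rewrites to
$\X$, to $\Y$ and to $\Y+\X$. Also, $\X\rw^*\Y$ implies $\alpha\X\rw^*\alpha\Y$ and
$\X+\Z\rw^*\Y+\Z$. If $\X\rw^*\Y$ and $\X\rw^*\Z$, it follows that
$\X\rw^*\X+\X\rw^*\Z+\X\rw^*\X+\Z\rw^*\Y+\Z$. This covers $\bf K^+$, and each of
$(\sf 4)$, $(\sf m)$, $(\sf J)$ translates into one step of its rule.
\end{proof}

\section{Rewrite Normalization}

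Let $\Omega_+,\Omega_\diamond,\Omega_\delta,\Omega_\rho,\Omega_\sigma$ stand for
lists of replicative, modal, decreasing, atomic and structural rules,
respectively.

\begin{definition}
A list of rules is {\em normal} if it has the form
\[
\Omega_+\cat\Omega_\diamond\cat\Omega_\delta\cat\Omega_\rho\cat\Omega_\sigma ,
\]
and {\em $\rho\delta$-normal} if it has the form
\[
\Omega_+\cat\Omega_\diamond\cat\Omega_\rho\cat\Omega_\delta\cat\Omega_\sigma .
\]
\end{definition}

The first notion is that of \cite{SFJ25}. We need the second because of the
following counterexample to \cite[Lemma~5.12 and Theorem~5.22]{SFJ25}.

\begin{proposition}\label{prop:counter}
Suppose that $\bf L$ contains $(\sf 4)$ and that the $\sf 4$-rule is narrow. For
distinct variables $p,q$, the tree
$\T=\mathcal{T}(\langle0\rangle(p\wedge\langle0\rangle q))$ rewrites to
$\St=\mathcal{T}(\langle0\rangle q)$, but not by a normal sequence.
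\end{proposition}

\begin{proof}
Removing $p$ and applying $\sf 4$ gives $\St$. In $\T$, all edges are labelled
$0$, all nodes other than the root have non-empty labels, and all children of the
root are labelled $[p]$. These properties are preserved by $\pi^+$ and $\pi^-$,
and they prevent any use of $\sf m$, $\sf J$ or the narrow $\sf 4$-rule. So after
the first three blocks of a normal sequence, no child of the root has $q$ in its
label. Atomic and structural steps cannot put it there.
\end{proof}

\subsection{Elimination of structural rules}

Write $\T\approx\St$ if $\T$ and $\St$ differ only in the order of the children of
their nodes. An \emph{unordered tree} is an $\approx$-class. Node labels remain
lists.

\begin{lemma}\label{lem:order}
Let $\Omega$ be a list of non-structural rules that rewrites the class of $\T$ to
the class of $\St$. Then $\T\rw^{\Omega\cat\Omega_\sigma}\St$ for some
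$\Omega_\sigma$ with $|\Omega_\sigma|\le{\sf n}(\St)-1$.
\end{lemma}

\begin{proof}
A non-structural step can be performed whatever the order of the children, and
that order affects its result only up to $\approx$. Hence
$\T\rw^\Omega\St'\approx\St$ for some $\St'$. At a node of $\St'$ with $d$
children, at most $d$ swaps produce the required order. The numbers $d$ add up to
${\sf n}(\St)-1$.
\end{proof}

In the next two subsections all trees are unordered and there are no structural
steps. A step other than $\pi^+$ creates no nodes, so we regard the nodes of its
result as nodes of the original tree. Showing only the affected branches at $x$,
three of the rules now read as follows, where $\alpha>\beta$:
\begin{equation}\label{eq:rules}
\alpha\X\rw^{\sf m}\beta\X,\qquad
\beta(\W+\beta\X)\rw^{\sf 4}\beta\X,\qquad
\alpha\Y+\beta\X\rw^{\sf J}\alpha(\Y+\beta\X).
\end{equation}
The narrow $\sf 4$-rule is the case $\W=\langle\varnothing;\varnothing\rangle$. In
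each rule we call the root of $\X$ the \emph{lower node}. The \emph{upper node} is
the root of $\W+\beta\X$ in the $\sf 4$-rule and the root of $\Y$ in the
$\sf J$-rule.

\subsection{Permutation of non-replicative rules}

Atomic and decreasing steps are easy to put in order.

\begin{lemma}\label{lem:sort}
A sequence of atomic and decreasing steps can be rearranged so that the atomic
steps come first. If it has no narrow $\sf 4$-steps, it can also be rearranged so
that they come last. In both cases the number of decreasing steps is unchanged
and the number of atomic steps does not grow.
\end{lemma}

\begin{proof}
A decreasing step leaves the labels of the surviving nodes unchanged and does not
depend on them. So it commutes with an atomic step at a surviving node, and in
particular with any atomic step that follows it. An atomic step at a node that is
deleted in the next step can be omitted, unless that step is a narrow
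$\sf 4$-step. Repeating these exchanges gives both claims.
\end{proof}

To count modal steps, define the \emph{target} of a modal step to be the endpoint
of its $\alpha$-edge in \eqref{eq:rules}: the lower node for $\sf m$, and the
upper node for $\sf J$.

\begin{lemma}\label{lem:modal}
Let $\T\rw^\nu\U\rw^\Theta\St$, where $\nu$ is atomic or decreasing and $\Theta$
consists of modal steps with distinct targets. Then
$\T\rw^{\Theta'}\circ\rw^\nu\St$, where $\Theta'$ consists of modal steps with
distinct targets and uses the same rules as $\Theta$. Moreover,
$|\Theta'|\le|\Theta|+1$ if $\nu={\sf 4}$, and $|\Theta'|=|\Theta|$ otherwise.
\end{lemma}

\begin{proof}
Modal steps delete no nodes, neither read nor change node labels, and are not
obstructed by extra children. So if $\nu$ is atomic or $\pi^-$, we can perform
$\Theta$ first and then change the label or remove the subtree.

Let $\nu$ be the $\sf 4$-step in \eqref{eq:rules}, with upper node $y$ and lower
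node $z$. For a tree $\V$ in the sequence $\U\rw^\Theta\St$, let $\V^\circ$ be
obtained by putting $y$ and $\W$ back above $z$. That is, replace the branch
$\beta\X$ leading to $z$ in $\V$ by $\beta(\W+\beta\X)$, for the current $\beta$
and $\X$. Then $\U^\circ=\T$ and $\St^\circ\rw^{\sf 4}\St$, so it suffices to
simulate each step $\V\rw\V'$ of $\Theta$ by steps from $\V^\circ$ to
$(\V')^\circ$.

A step that does not use the edge into $z$ is performed unchanged. A $\sf J$-step
with lower node $z$ is performed with lower node $y$ and the same target. A step
with target $z$ is replaced by two steps, with targets $y$ and $z$: for
$\beta>\gamma$,
\begin{gather*}
\beta(\W+\beta\X)\rw^{\sf m}\gamma(\W+\beta\X)\rw^{\sf m}\gamma(\W+\gamma\X),\\
\beta(\W+\beta\X)+\gamma\Z\rw^{\sf J}\beta(\W+\beta\X+\gamma\Z)
\rw^{\sf J}\beta(\W+\beta(\X+\gamma\Z)).
\end{gather*}
At most one step of $\Theta$ has target $z$, and none has target $y$. So the
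targets remain distinct and at most one step is added.
\end{proof}

\subsection{Parallel duplication}

Call a set $A$ of non-root nodes of $\T$ \emph{independent} if the subtrees at its
members are pairwise disjoint. Let $\T^A$ be the result of duplicating each of
these subtrees together with its incoming edge. We write
$\T\rightrightarrows_k\T^A$, where $k=|A|$, and call this a \emph{parallel
duplication}. It can be carried out by $k$ replicative steps.

\begin{lemma}\label{lem:parallel}
Let $\T\rw^\mu\St\rightrightarrows_k\St'$, where $\mu\ne\pi^+$. Then
$\T\rightrightarrows_{k'}\T'$ for some $\T'$ that rewrites to $\St'$ in one or two
$\mu$-steps. Moreover, $k'\le k+1$ if $\mu={\sf J}$, and $k'=k$ otherwise.
\end{lemma}

\begin{proof}
Let $\St'=\St^A$, and let the $\mu$-step be performed at $x$. If two nodes survive
the step and one is an ancestor of the other in $\T$, the same holds in $\St$. So
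$A$ is also independent in $\T$.

If $x$ lies in the subtree at a member of $A$, take $\T'=\T^A$ and perform the step
in both copies of that subtree. From now on assume that $A$ contains neither $x$
nor an ancestor of $x$. Let $u$ and $v$ be the upper and lower nodes of the step,
where these are defined. If $\mu$ is atomic or $\pi^-$, or if $A$ contains neither
$u$ nor $v$, then the step does not alter any duplicated subtree or its incoming
edge, and $\T^A\rw^\mu\St^A$.

Four cases remain, since a $\sf 4$-step deletes $u$. In each we take $\T'=\T^B$ for
the indicated set $B$ and apply $\mu$ twice. The other members of $A$ are
duplicated in both $\T'$ and $\St'$, and we do not display them.
\begin{enumerate}
\item $\mu={\sf m}$ and $v\in A$. With $B=A$,
\[
\alpha\X\ \rightrightarrows\ \alpha\X+\alpha\X
\ \rw^{\sf m}\circ\rw^{\sf m}\ \beta\X+\beta\X .
\]
\item $\mu={\sf 4}$ and $v\in A$. With $B=(A\setminus\{v\})\cup\{u\}$,
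\[
\beta(\W+\beta\X)\ \rightrightarrows\ \beta(\W+\beta\X)+\beta(\W+\beta\X)
\ \rw^{\sf 4}\circ\rw^{\sf 4}\ \beta\X+\beta\X .
\]
Here $B$ is independent because the only descendants of $u$ that survive in $\St$
are in the subtree at $v$.
\item $\mu={\sf J}$ and $v\in A$. With $B=A$,
\[
\alpha\Y+\beta\X\ \rightrightarrows\ \alpha\Y+\beta\X+\beta\X
\ \rw^{\sf J}\circ\rw^{\sf J}\ \alpha(\Y+\beta\X+\beta\X).
\]
\item $\mu={\sf J}$ and $u\in A$. With $B=A\cup\{v\}$,
\[
\alpha\Y+\beta\X\ \rightrightarrows\ \alpha\Y+\beta\X+\alpha\Y+\beta\X
\ \rw^{\sf J}\circ\rw^{\sf J}\ \alpha(\Y+\beta\X)+\alpha(\Y+\beta\X).
\]
Here $B$ is independent because $v$ is a child of $x$ in $\T$, and the subtree at
$v$, which lies below $u$ in $\St$, contains no member of $A$.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:front}
Suppose that $\T$ rewrites to $\St$ by $r$ replicative steps and $s$ other steps,
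of which $j$ are $\sf J$-steps. Then $\T\rw^{\Omega_+\cat\Theta}\St$, where
$|\Omega_+|\le r+(2^r-1)j$ and $\Theta$ consists of at most $2^rs$ non-replicative
steps, of which at most $2^rj$ are $\sf J$-steps. No new rules are used.
\end{proposition}

\begin{proof}
We use induction on the length of the sequence, the empty case being trivial.
Suppose that we have $\Omega_+\cat\Theta$ for the parameters $r,s,j$, and that one
more step follows. If it is not replicative, append it to $\Theta$. If it is
replicative, view it as $\rightrightarrows_1$ and move it across $\Theta$ from
right to left by Lemma~\ref{lem:parallel}. Each step of $\Theta$ is replaced by at
most two steps of the same rule, and the duplication arrives as
$\rightrightarrows_k$ with $k\le1+2^rj$. The replicative block then has length at
most
\[
r+(2^r-1)j+1+2^rj=(r+1)+(2^{r+1}-1)j.\qedhere
\]
\end{proof}

\subsection{The Rewrite Normalization theorem}

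We now return to ordered trees.

\begin{theorem}[Rewrite Normalization]\label{thm:main}
Let $\T\rw^\Omega\St$ in $\TL$, and let $\ell=|\Omega|$.
\begin{enumerate}
\item $\T$ rewrites to $\St$ by a $\rho\delta$-normal sequence of $\TL$.
\item If $\bf L$ does not contain $(\sf 4)$, or if the $\sf 4$-rule is wide, then
$\T$ also rewrites to $\St$ by a normal sequence of $\TL$.
\end{enumerate}
In both cases the blocks can be chosen so that
\[
|\Omega_+|\le2^\ell,\quad
|\Omega_\diamond|\le2^\ell(|\Omega_\delta|+1),\quad
|\Omega_\delta|+|\Omega_\rho|\le2^\ell,\quad
|\Omega_\sigma|\le{\sf n}(\St)-1,
\]
and so that $|\Omega_+|\le\ell$ if $\bf L$ does not contain $(\sf J)$.
\end{theorem}

\begin{proof}
Pass to unordered trees, drop the structural steps, and apply
Proposition~\ref{prop:front}, with $j\le s$ and $r+s\le\ell$. We obtain
$\Omega_+\cat\Theta$ with $|\Theta|\le2^rs\le2^\ell$ and
\[
|\Omega_+|\le r+(2^r-1)j\le2^r(j+1)\le2^\ell .
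\]
Without $(\sf J)$ we have $j=0$, so $|\Omega_+|\le r\le\ell$.

Let $d$ be the number of decreasing steps in $\Theta$. Take the modal steps of
$\Theta$ one at a time, from left to right, and move each across the atomic and
decreasing steps before it by Lemma~\ref{lem:modal}. It starts as a list with a
single target and gains at most one step for each $\sf 4$-step that it crosses.
The number of atomic and of decreasing steps does not change. This yields a modal
block of length at most $2^\ell(d+1)$, followed by at most $2^\ell$ atomic and
decreasing steps.

Lemma~\ref{lem:sort} puts the latter in the order required for (1) or (2), with
$|\Omega_\delta|=d$. Finally, Lemma~\ref{lem:order} returns to ordered trees and
supplies $\Omega_\sigma$.
\end{proof}

In particular, the four non-structural blocks have total length at most
$4^\ell+3\cdot2^\ell$. The bounds stated in \cite[Theorem~5.22]{SFJ25} follow.

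\begin{corollary}\label{cor:bounds}
The sequences of Theorem~\ref{thm:main} satisfy
$|\Omega_\delta\cat\Omega_\rho|\le2^{|\Omega|}$ and
$|\Omega_\sigma|\le{\sf n}(\St)-1$. If $\bf L$ does not contain $(\sf J)$, then
$|\Omega_+|\le|\Omega|$ and $|\Omega_\diamond|\le2^{|\Omega_\delta|+|\Omega|}$.
Otherwise,
\[
|\Omega_+|\le({\sf w}(\T)+1)^{({\sf h}(\T)+1)^{2|\Omega|}},\qquad
|\Omega_\diamond|\le
2^{|\Omega_\delta|+2|\Omega|(|\Omega_+|+{\sf w}(\T)+1)^{{\sf h}(\T)}} .
\]
\end{corollary}

\begin{proof}
We have $2^\ell(|\Omega_\delta|+1)\le2^{|\Omega_\delta|+\ell}$, which gives both
bounds on $|\Omega_\diamond|$. If ${\sf h}(\T)=0$, no replicative step applies to
$\T$, so $\Omega_+$ is empty. Otherwise the displayed bound on $|\Omega_+|$ is at
least $2^{4^\ell}\ge2^\ell$. The remaining bounds are in the theorem.
\end{proof}

\begin{remark}\label{rem:lower}
{\em Exponential growth is unavoidable already for $\bf K^+$. Start from
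$\mathcal{T}(\langle0\rangle\cdots\langle0\rangle p)$ with $r$ diamonds, remove $p$,
and duplicate one subtree at each depth, deepest first. These $\ell=r+1$ steps
give the complete binary tree of height $r$ with empty labels. If all replicative
steps are done first, every node at depth $r$ still has the label $[p]$ after
them. So each of the $2^r=2^{\ell-1}$ leaves of the result needs an atomic step of
its own.}
\end{remark}

\section{Conclusions and future work}

Once children are unordered and duplication is parallel, normalization reduces to
three permutation lemmas, each of which is applied by a direct iteration. Together
with Proposition~\ref{prop:complete}, this shows that a sequent is provable in any
of the eight logics exactly when the corresponding trees are connected by a
$\rho\delta$-normal sequence. Normal sequences also suffice when $(\sf 4)$ is absent
or its rule is wide.

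By Remark~\ref{rem:lower}, the bound on the atomic and decreasing blocks is optimal
for $\bf K^+$ up to a factor of two. We have not determined the best bounds for the
replicative and modal blocks. It would also be interesting to know whether
parallel duplication handles the rules for the axioms $(\sf 5)$ and $(\sf T)$
proposed in \cite{SFJ25}.

\end{document}
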